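\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Nat}{\mathrm{N}}
\newcommand{\Ps}{\mathrm{P}}
\newcommand{\Gr}{\mathrm{G}}
\newcommand{\GP}{\mathrm{GP}}

\begin{document}
\title{Natarajan dimension and the cardinality of nearly orthogonal function classes over large alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gottlieb, Kontorovich and Mossel bounded the size of a $\gamma$-orthogonal class of $k$-valued functions in terms of its pseudo-, graph or GP-dimension $d$. For large $k$ and small $\gamma$, the exponent of $k$ in their bound is close to $d$. We show that for the Natarajan dimension the exponent asymptotically doubles. For every fixed $0<\gamma<1$ and $d\ge100$, and all sufficiently large $k$, we construct $\gamma$-orthogonal classes of Natarajan dimension at most $d$ with at least $k^{2d-4\sqrt{d\ln d}}$ members; the upper bound is $k^{2d+o(1)}$. For $1/(k-1)\le\gamma\le1/2$ we also find the growth rate in $d$ for the three original dimensions, up to an absolute constant. It is of order $k$ for the graph and GP-dimensions and of order $\gamma k$ for the pseudo-dimension.
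\end{abstract}

\section{Introduction and statement of results}

The number of pairwise decorrelated functions in a class is a basic measure of its size, and one would like to control it by a combinatorial dimension. Let $F\subseteq[k]^n$, and let $a(f,g)$ be the fraction of coordinates in which $f$ and $g$ agree. Following Gottlieb, Kontorovich and Mossel \cite{GKM}, call $F$ \emph{$\gamma$-orthogonal} if
\begin{equation}\label{eq:orth}
\left|\frac{k\,a(f,g)-1}{k-1}\right|\le\gamma\qquad\text{for all distinct } f,g\in F.
\end{equation}
For $k=2$ the left side is the absolute normalized inner product of two sign vectors.

Haussler and Long \cite{HL} study four extensions of the VC-dimension to $k$-ary alphabets: the pseudo-dimension (P), the graph dimension (G), the GP-dimension, and the Natarajan dimension (N) of \cite{Nat}, which is the smallest. For each of these notions $\Psi$, let $M_\Psi(\gamma,d,k)$ be the largest size, over all $n$, of a $\gamma$-orthogonal class of $\Psi$-dimension at most $d$. The bound of \cite[Section 4]{GKM} covers the first three. For fixed $0<\gamma<1$ and $d\ge6$, and $k\to\infty$, it reads
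\begin{equation}\label{eq:gkm}
M_\Psi(\gamma,d,k)\le k^{(1+1/\log(1/\gamma))d+o(1)},\qquad \Psi\in\{\Ps,\Gr,\GP\}.
\end{equation}
We ask how far this bound can be improved, either by weakening the hypothesis to the Natarajan dimension or by lowering the right side.

Without any orthogonality, a class of Natarajan dimension at most $d$ satisfies \cite{HL}
\begin{equation}\label{eq:HL}
|F|\le\sum_{i=0}^d\binom ni\binom k2^i .
\end{equation}
Here the exponent of $k$ is $2d$, while the obvious examples have exponent $d$. Fischer and Matou\v sek \cite{FM} improved on those examples. Coulter, Matthews and Timmons \cite{CMT} found classes of size $(1-o(1))k^{5/3}$ with $n=3$ and $d=1$. Their Cartesian powers have exponent $5d/3$, the best that we know of from published work. Such powers are far from orthogonal: a subclass with all agreements at most $\gamma$ projects injectively onto the first $\lfloor\gamma d\rfloor+1$ factors. One might therefore expect near orthogonality to bring the exponent back to about $d$.

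Our main result, Theorem \ref{thm:main} (Section \ref{sec:lower}), shows that it does not. For fixed $0<\gamma<1$ and $d\ge100$, and $k\to\infty$,
\begin{equation}\label{eq:main}
k^{2d-4\sqrt{d\ln d}}\le M_\Nat(\gamma,d,k)\le k^{2d+o(1)}.
\end{equation}
Thus the exponent is $(2-o(1))d$ as $d\to\infty$, however small the fixed correlation $\gamma$ is. In particular, for every $0<\gamma<1/2$ and all large $d$, the bound (\ref{eq:gkm}) is false for the Natarajan dimension. Our alphabets are large: to reach the exponent $(2-\eta)d$ we need $k\ge(2/\gamma)^{d^{C(\eta)}}$. The theorem does not address fixed $k$ with $d\to\infty$, or $\gamma=0$.

The difficulty is that near orthogonality calls for many more than $d$ coordinates, and every $d+1$ of them must be kept from being shattered. We start from a polynomial code, as in Reed and Solomon \cite{RS}, and impose multilinear conditions on its symbols. These conditions are all consequences of a list whose length does not depend on $n$. Random multilinear maps were used to exclude boxes by Conlon, Pohoata and Zakharov \cite{CPZ}, with a separate vector space for each coordinate. Here all coordinates must share one space, so the edges of a box could be linearly dependent. We prevent this by also fixing inner products of integer vectors, in the manner of Behrend \cite{Beh}.

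In Section \ref{sec:other} we turn to the three dimensions treated in \cite{GKM}. Theorems \ref{thm:G} and \ref{thm:P} give, for all $k\ge3$, $d\ge1$ and $1/(k-1)\le\gamma\le1/2$,
\begin{align*}
(k/2)^d&\le M_\Gr(\gamma,d,k)\le M_\GP(\gamma,d,k)\le 2(8ek)^d,\\
(\gamma k/32)^{d-1}&\le M_\Ps(\gamma,d,k)\le \frac{6e(d+1)}{\gamma}\,(256e\gamma k)^d .
\end{align*}
In this range, near orthogonality lowers the base of the exponential by a factor of order $\gamma$ for the pseudo-dimension, and by at most a constant for the other two.

\section{Definitions and notation}

We write $[n]=\{0,\dots,n-1\}$ and $\log=\log_2$, and assume $k\ge3$. The fraction in (\ref{eq:orth}) lies between $-1/(k-1)$ and $a(f,g)$. Hence $F$ is $\gamma$-orthogonal whenever
\begin{equation}\label{eq:suff}
\gamma\ge\frac1{k-1}\quad\text{and}\quad a(f,g)\le\gamma\ \text{ for all distinct } f,g\in F.
\end{equation}
In the other direction, distinct members of a $\gamma$-orthogonal class satisfy
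\begin{equation}\label{eq:tau}
a(f,g)\le\tau:=\frac{1+(k-1)\gamma}{k}.
\end{equation}

Let $I\subseteq[n]$, and for each $i\in I$ let $(A_i,B_i)$ be a pair of disjoint subsets of $[k]$. We say that $F$ \emph{shatters} $I$ with these pairs if, for every $J\subseteq I$, some $f\in F$ has $f_i\in A_i$ for $i\in J$ and $f_i\in B_i$ for $i\in I\setminus J$. The dimension $d_\Psi(F)$ is the largest size of a set shattered with pairs of the following form, where $b,c\in[k]$ may depend on $i$:
\[
\begin{array}{llll}
\Ps: & (\{x\ge c\},\{x<c\}),\qquad & \Gr: & (\{c\},\{x\ne c\}),\\[2pt]
\GP: & (\{c\},\{x<c\}), & \Nat: & (\{c\},\{b\}),\ b<c.
\end{array}
\]
Thus $d_\Nat\le d_\GP\le\min(d_\Ps,d_\Gr)$. Projecting $F$ onto a sequence of coordinates does not increase $d_\Nat$ or $d_\GP$. This holds even if coordinates repeat, since two copies of one coordinate cannot be shattered.

We use Haussler's packing theorem \cite{Hau} in the following form. If a binary class has VC-dimension at most $d$, and its members have pairwise normalized Hamming distances at least $\varepsilon\in(0,1]$, then its size is at most
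\begin{equation}\label{eq:haussler}
e(d+1)(2e/\varepsilon)^d.
\end{equation}
From now on $\ip xy=\sum_i x_iy_i$ is the unnormalized inner product.

\section{Lower estimates for the Natarajan dimension}\label{sec:lower}

\subsection{Preliminaries: boxes and determinants}

A \emph{$D$-box} consists of $D$ distinct coordinates $t_1,\dots,t_D$ and, for each $j$, two distinct symbols $y_j^0,y_j^1$. The class $F$ \emph{contains} the box if for every $b\in\{0,1\}^D$ some $f\in F$ has $f(t_j)=y_j^{b_j}$ for all $j$. So $d_\Nat(F)<D$ exactly when $F$ contains no $D$-box.

The following example shows the mechanism in its simplest form: one equation excludes the boxes on all sets of coordinates at once. It also gives an exponent larger than $d$ for every $d\ge1$.

\begin{proposition}\label{prop:det}
Let $d\ge1$, let $q>d$ be a prime power, and let $k=q^{d+1}$. There is a class $F\subseteq[k]^q$ with $d_\Nat(F)\le d$, with $a(f,g)\le d/q$ for distinct members, and with
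\[
|F|\ge\tfrac12\,k^{d+1-1/(d+1)}.
\]
\end{proposition}

\begin{proof}
Put $D=d+1$ and $v(t)=(1,t,\dots,t^d)$. Let $F$ consist of the maps $t\mapsto Xv(t)$ from $\mathbb F_q$ to $\mathbb F_q^D$, where $X\in SL_D(\mathbb F_q)$. Maps coming from distinct matrices agree in at most $d<q$ points. Hence
\[
|F|=q^{D^2-1}\prod_{i=2}^D(1-q^{-i})\ge \tfrac12 q^{D^2-1}.
\]

Suppose that $F$ contains a $D$-box. Then for every $b\in\{0,1\}^D$,
\[
\det(y_1^{b_1},\dots,y_D^{b_D})=\det(v(t_1),\dots,v(t_D))\ne0.
\]
Define the matrix $U$ by $y_j^1-y_j^0=\sum_iU_{ij}y_i^0$. We get $\det(\mathrm{Id}+U\operatorname{diag}(b))=1$ for every $b$. This determinant is $1$ plus the sum of the principal minors of $U$ indexed by nonempty subsets of the support of $b$. By induction, all nonempty principal minors vanish.

No column of $U$ is zero, so the digraph with an arc $j\to i$ whenever $U_{ij}\ne0$ has a directed cycle, possibly a loop. A shortest cycle indexes a principal submatrix with exactly one nonzero entry in each row and column. Its determinant is nonzero, a contradiction.
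\end{proof}

\subsection{The construction}

We now use polynomials of degree up to nearly $2d$, and replace the determinant by a random alternating form with few arguments.

\begin{theorem}\label{thm:constr}
Let $2\le w\le D\le r\le n$ be integers, and put
\begin{equation}\label{eq:KL}
K=(2^w-1)\binom Dw,\qquad L=\binom rw+\binom{r+1}2 .
\end{equation}
For every $k\ge n^{Kr^2}$ there is a class $F\subseteq[k]^n$ such that
\begin{itemize}
\item[(a)] distinct members of $F$ agree in at most $r-1$ coordinates;
\item[(b)] $|F|\ge k^{\,r-1-4DL/K}$;
\item[(c)] $d_\Nat(F)<D$.
\end{itemize}
\end{theorem}

\begin{proof}
Put
\[
Q=\lfloor k^{1/K}/n^{r-1}\rfloor,\qquad B=Qn^{r-1}.
\]
Then $Q\ge2$ and $Q\ge k^{1/K}n^{-r}$. Also $B\ge2n\ge4$ and $B^K\le k$, so we may use $[B]^K\subseteq\mathbb Z^K$ as the alphabet. By Bertrand's postulate there is a prime $p$ with
\[
B^{3D}\le p\le B^{4D}.
\]
Since $K<3^D<B^D$, we have $p>KB^2$. Clearly also $p>n$.

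\medskip\noindent\emph{The ambient code.}
To a tuple $X=(x_0,\dots,x_{r-1})$ of vectors in $[Q]^K$ associate the function
\[
f_X(t)=\sum_{i=0}^{r-1}t^ix_i,\qquad t\in[n],
\]
computed over the integers. Its values lie in $[B]^K$, because $\sum_{i<r}t^i\le(t+1)^{r-1}\le n^{r-1}$. If $X\ne X'$, then $f_X$ and $f_{X'}$ agree in at most $r-1<n$ points. Thus we have $Q^{Kr}$ distinct functions, and every subclass of them satisfies (a).

\medskip\noindent\emph{Orthogonal boxes.}
Let $v(t)=(1,t,\dots,t^{r-1})$. Given a $D$-box with symbols in $[B]^K$, put
\[
u_j=y_j^1-y_j^0\in\mathbb Z^K,\qquad z_j^b=(y_j^b,v(t_j))\bmod p\ \in\mathbb F_p^{K+r}.
\]
Call the box \emph{orthogonal} if $\ip{u_i}{u_j}\equiv0\pmod p$ for all $i\ne j$.

We claim that the $2D$ vectors $z_j^b$ of an orthogonal box are linearly independent. Since $z_j^1-z_j^0=(u_j,0)$, it is enough to consider a relation
\[
\sum_j\alpha_jz_j^0+\sum_j\beta_j(u_j,0)=0
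\]
over $\mathbb F_p$. The last $r$ entries give $\sum_j\alpha_jv(t_j)=0$. The $t_j$ are distinct modulo $p$ and $D\le r$, so all $\alpha_j$ vanish. Taking the inner product of the first $K$ entries with $u_j$ now gives $\beta_j\ip{u_j}{u_j}=0$ in $\mathbb F_p$. As an integer, $0<\ip{u_j}{u_j}<KB^2<p$. Hence $\beta_j=0$, which proves the claim.

\medskip\noindent\emph{The form.}
Let $\Phi$ be an alternating $w$-linear form on $\mathbb F_p^{K+r}$. Call a box \emph{flat} if, for every $j_1<\dots<j_w$, the value
\begin{equation}\label{eq:values}
\Phi(z_{j_1}^{b_1},\dots,z_{j_w}^{b_w})
\end{equation}
is the same for all $(b_1,\dots,b_w)\in\{0,1\}^w$.

Choose $\Phi$ uniformly at random. With respect to any fixed ordered basis, its values on increasing $w$-tuples of basis vectors are independent and uniform in $\mathbb F_p$. By the claim, the vectors $z_1^0,z_1^1,\dots,z_D^0,z_D^1$ of a fixed orthogonal box extend to a basis. So the $2^w\binom Dw$ values (\ref{eq:values}) are independent and uniform, and the box is flat with probability exactly $p^{-K}$. The number of boxes is at most
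\[
n^DB^{2KD}<B^{3KD}\le p^K.
\]
We may therefore fix a form $\Phi$ for which \emph{no box is both orthogonal and flat}.

\medskip\noindent\emph{The class.}
Let $e_0,\dots,e_{r-1}$ be the standard basis of $\mathbb F_p^r$, and put $\hat x_i=(x_i,e_i)\in\mathbb F_p^{K+r}$. The \emph{signature} of $X$ is the following list of $L$ elements of $\mathbb F_p$:
\[
\ip{x_i}{x_j}\bmod p\quad(i\le j),\qquad
\Phi(\hat x_{i_1},\dots,\hat x_{i_w})\quad(i_1<\dots<i_w).
\]
Fix a most frequent signature, and let $F$ consist of all $f_X$ for which $X$ has this signature. Then
\[
|F|\ge Q^{Kr}p^{-L}\ge k^r\,n^{-Kr^2}B^{-4DL}\ge k^{\,r-1-4DL/K},
\]
which is (b).

It remains to prove (c). Put
\[
\hat f_X(t)=(f_X(t),v(t))=\sum_it^i\hat x_i\in\mathbb F_p^{K+r}.
\]
Expanding by multilinearity, and using that $\Phi$ is alternating, we see that
\begin{equation}\label{eq:inv}
\ip{f_X(s)}{f_X(s')}\bmod p\qquad\text{and}\qquad
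\Phi\bigl(\hat f_X(s_1),\dots,\hat f_X(s_w)\bigr)
\end{equation}
are determined by the signature of $X$ and by the coordinates $s,s',s_1,\dots,s_w$. For fixed coordinates they are therefore constant on $F$.

Suppose that $F$ contains a $D$-box. For $i\ne j$, each of the four pairs $(y_i^b,y_j^{b'})$ equals $(f(t_i),f(t_j))$ for some $f\in F$. By (\ref{eq:inv}), the four inner products $\ip{y_i^b}{y_j^{b'}}$ are congruent modulo $p$. Their alternating sum is $\ip{u_i}{u_j}$, so the box is orthogonal. Likewise, each tuple $(z_{j_1}^{b_1},\dots,z_{j_w}^{b_w})$ equals $(\hat f(t_{j_1}),\dots,\hat f(t_{j_w}))$ for some $f\in F$, so the box is flat. This contradicts the choice of $\Phi$.
\end{proof}

\noindent{\bf Remark:} Membership in $F$ costs $L\approx\binom rw$ equations, whereas a box in $F$ must satisfy $K\approx2^w\binom Dw$ of them. The factor $2^w$ is what allows $r$ to approach $2D$.

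\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $0<\gamma<1$.
\begin{itemize}
\item[(a)] If $d\ge100$ and $k$ is sufficiently large in terms of $d$ and $\gamma$, then
\[
M_\Nat(\gamma,d,k)\ge k^{2d-4\sqrt{d\ln d}}.
\]
\item[(b)] For every $0<\eta<1$ there is a $C$, depending only on $\eta$, such that
\[
M_\Nat(\gamma,d,k)\ge k^{(2-\eta)d}\qquad\text{whenever } d\ge C \text{ and } k\ge(2/\gamma)^{d^C}.
\]
\item[(c)] For every $d\ge1$ we have $M_\Nat(\gamma,d,k)=O\bigl((k^2\ln k)^d\bigr)$, where the implied constant depends on $d$ and $\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $D=d+1$, and let $w\ge2$ and $g$ be integers with $2w\le g\le D$. Apply Theorem \ref{thm:constr} with $r=2D-g$ and $n=\lceil r/\gamma\rceil$. If $k\ge n^{Kr^2}$, then $1/(k-1)\le1/n\le\gamma$, and all agreements are less than $r/n\le\gamma$. The class is thus $\gamma$-orthogonal by (\ref{eq:suff}). Together with Lemma \ref{lem:binom}, this gives the key inequality
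\begin{equation}\label{eq:key}
\log_kM_\Nat(\gamma,d,k)\ge2d+1-g-16De^{-gw/(4D)},\qquad k\ge n^{Kr^2}.
\end{equation}

For (a), take $w=\lceil\sqrt{2D\ln(16D)}\,\rceil$ and $g=2w$. For $d\ge100$ we have $D\le1.01d$ and $\ln(16D)\le1.61\ln d$. Hence
\[
g\le2+3.7\sqrt{d\ln d}\le4\sqrt{d\ln d}\le d,
\]
and the choice is admissible. Since $16De^{-gw/(4D)}\le1$, the right side of (\ref{eq:key}) is at least $2d-g$.

For (b), take $w=\lceil(8/\eta)\ln(64/\eta)\rceil$ and $g=\lceil\eta D/2\rceil$. This is admissible once $d\ge4w/\eta$. Now $16De^{-gw/(4D)}\le\eta D/4$, so the right side of (\ref{eq:key}) is at least $2d-\frac34\eta D\ge(2-\eta)d$. Moreover,
\[
n\le3D/\gamma\le(2/\gamma)^{3D}\qquad\text{and}\qquad Kr^2\le(2D)^{w+2}.
\]
As $w$ depends only on $\eta$, we get $n^{Kr^2}\le(2/\gamma)^{d^C}$ for a suitable $C$ and all $d\ge C$.

Part (c) follows by random projection, as in \cite{GKM}. Let $F$ be $\gamma$-orthogonal, with $d_\Nat(F)\le d$ and $N=|F|\ge2$. Draw $m=\lceil4\ln N/(1-\gamma)\rceil$ coordinates independently and uniformly. Since $1-\tau\ge(1-\gamma)/2$, the expected number of pairs that agree on all of them is at most $\binom N2\tau^m<1$. Some such projection is therefore injective, and (\ref{eq:HL}) gives $N\le(mk^2)^d$. Thus $N/(\ln N)^d=O(k^{2d})$, which implies the claim.
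\end{proof}

\section{The graph, GP- and pseudo-dimensions}\label{sec:other}

For the graph dimension, an upper bound of the order given below follows directly from (\ref{eq:haussler}), and the matching example is standard. To cover the GP-dimension we follow Haussler's prediction argument \cite{Hau}, with Lemma \ref{lem:density} in place of the density bound for binary classes.

\begin{theorem}\label{thm:G}
For $d\ge1$ and $1/(k-1)\le\gamma<1$,
\[
(k/2)^d\le M_\Gr(\gamma,d,k)\le M_\GP(\gamma,d,k)\le2\left(\frac{4ek}{1-\gamma}\right)^d .
\]
\end{theorem}

\begin{proof}
For the lower bound, take a prime $q$ with $k/2<q\le k$, and the $q^d$ linear functions $\mathbb F_q^d\to\mathbb F_q$. Any two have agreement $1/q\in[1/k,2/k]$, so (\ref{eq:orth}) holds. Among any $d+1$ points, one is a linear combination of the others. If some linear function takes prescribed values at all $d+1$ points, then none can differ from those values at that point alone. So the graph dimension is at most $d$. The middle inequality holds because $d_\GP\le d_\Gr$.

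For the upper bound, let $F$ be $\gamma$-orthogonal with $d_\GP(F)\le d$. Put
\[
\varepsilon=1-\tau=(1-\gamma)(k-1)/k,\qquad m=\lceil4d/\varepsilon\rceil.
\]
Draw coordinates $i_1,\dots,i_m$ independently and uniformly. Given these, let $\mu$ be the distribution of $(f_{i_1},\dots,f_{i_m})$ for uniform $f\in F$. The least probability of error in guessing the $j$-th entry from the others is
\[
R_j=\sum_\ell\Bigl(\mu(\ell)-\max_{x\in\ell}\mu(x)\Bigr),
\]
where $\ell$ ranges over the lines of $[k]^m$ in direction $j$. Let $G_s=\{x:\mu(x)>s\}$, and let $G_s^{(j)}$ be its projection with coordinate $j$ deleted. By Lemma \ref{lem:density},
\[
\sum_jR_j=\int_0^\infty\sum_j\bigl(|G_s|-|G_s^{(j)}|\bigr)\,ds\le d\int_0^\infty|G_s|\,ds=d.
\]
By symmetry, $\E R_m\le d/m\le\varepsilon/4$.

The values at $i_1,\dots,i_{m-1}$ partition $F$ into $Z$ cells. Within a cell $S$, let $(\pi_c)_{c\in[k]}$ be the distribution of $f_{i_m}$. The error in this cell is $1-\max_c\pi_c\ge\frac12(1-\sum_c\pi_c^2)$. The average of $1-\sum_c\pi_c^2$ over $i_m$ is the mean of $1-a(f,g)$ over all $f,g\in S$. By (\ref{eq:tau}), this mean is at least $\varepsilon(1-1/|S|)$. Weighting the cells by their sizes, we obtain
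\[
\frac\varepsilon4\ge\E R_m\ge\frac\varepsilon2\left(1-\frac{\E Z}{|F|}\right).
\]
Hence $|F|\le2\E Z$. Finally, Lemma \ref{lem:density} gives
\[
Z\le(k-1)^d\left(\frac{e(m-1)}d\right)^d\le\left(\frac{4e(k-1)}\varepsilon\right)^d=\left(\frac{4ek}{1-\gamma}\right)^d.\qedhere
\]
\end{proof}

For the pseudo-dimension the base is smaller.

\begin{theorem}\label{thm:P}
For $d\ge1$ and $1/(k-1)\le\gamma\le1/2$,
\[
(\gamma k/32)^{d-1}\le M_\Ps(\gamma,d,k)\le\frac{6e(d+1)}{\gamma}\,(256e\gamma k)^d .
\]
\end{theorem}

\begin{proof}
Let $F$ be $\gamma$-orthogonal with $d_\Ps(F)\le d$. In the given range, $\gamma\le\tau\le\min(2\gamma,3/4)$. Put $\lambda=\lceil1/(4\tau)\rceil$. If $\tau\ge1/4$, then $\lambda=1$; otherwise $(2\lambda-1)\tau<1/2+\tau$. In both cases
\begin{equation}\label{eq:lambda}
(2\lambda-1)\tau\le3/4.
\end{equation}
Encode $f\in F$ by the bits $\one{f_i\ge c}$, for $i\in[n]$ and $1\le c\le k-1$. Two thresholds on one coordinate cannot be shattered, so this binary class has VC-dimension at most $d$. Its normalized Hamming distance is $\E_i|f_i-g_i|/(k-1)$. Take a maximal subset with pairwise distances at least
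\[
\frac{\lambda}{16(k-1)}\ge\frac1{128\gamma k}.
\]
By (\ref{eq:haussler}), it has at most $e(d+1)(256e\gamma k)^d$ elements $h$. The corresponding sets
\[
S_h=\{f\in F:\E_i|f_i-h_i|\le\lambda/16\}
\]
cover $F$.

Choose $f,g\in S_h$ and $i\in[n]$ independently and uniformly. By Markov's inequality, $f_i$ is one of the $2\lambda-1$ integers nearest to $h_i$ with probability at least $15/16$. The Cauchy--Schwarz inequality and (\ref{eq:tau}) then give
\[
\frac7{8(2\lambda-1)}\le\frac{(15/16)^2}{2\lambda-1}\le \mathbf P(f_i=g_i)\le\tau+\frac1{|S_h|}.
\]
By (\ref{eq:lambda}), $|S_h|\le8(2\lambda-1)\le6/\tau\le6/\gamma$. This proves the upper bound.

For the lower bound we may assume that $d\ge2$ and $\delta:=32/(\gamma k)<1$. A maximal $\delta$-separated subset of the unit ball in $\mathbb R^{d-1}$ has at least $\delta^{-(d-1)}$ points, by volume. Lift it to a $\delta$-separated set $T$ on the unit sphere of $\mathbb R^d$. Let
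\[
\sigma(z)=\left\lfloor k\left(\tfrac12+\tfrac1\pi\arctan z\right)\right\rfloor\in[k].
\]
Draw independent standard Gaussian vectors $v_i\in\mathbb R^d$, $i\in[n]$, and put $f_x(i)=\sigma(\ip{v_i}x)$ for $x\in T$. Thresholds on $f_x(i)$ are thresholds on $\ip{v_i}x$. A linear space of real functions of dimension at most $d$ has pseudo-dimension at most $d$ (see \cite{Pol}), and so the same holds for this class.

Fix distinct $x,x'\in T$, and write $\ip{v_i}x=U+V$ and $\ip{v_i}{x'}=U-V$. Then $U$ and $V$ are independent centered Gaussians, $\E U^2\le1$, and $V$ has standard deviation $s\in[\delta/2,1]$. If $f_x(i)=f_{x'}(i)$, the two arctangents differ by less than $\pi/k$. Taking the sine of their difference gives
\[
\frac\pi k>\frac{2|V|}{\sqrt{(1+(U+V)^2)(1+(U-V)^2)}}\ge\frac{2|V|}{1+U^2+V^2}.
\]
Hence either $|V|<\pi(1+U^2)/k$ or $|V|>k/\pi$. The density of $V$ is at most $1/(s\sqrt{2\pi})$, so the first event has probability at most $2\sqrt{2\pi}/(ks)$. By Markov's inequality, the second has probability at most $\sqrt{2\pi}/k$. The sum is less than $8/(ks)\le\gamma/2$.

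By the law of large numbers, for large $n$ some choice of the $v_i$ makes all agreements at most $\gamma$. The $f_x$ are then distinct, and (\ref{eq:suff}) applies.
\end{proof}

\section{Technical Lemmata}

The proof of Theorem \ref{thm:main} needs a comparison of the two counts in (\ref{eq:KL}).

\begin{lemma}\label{lem:binom}
Let $w,g,D$ be integers with $w\ge2$ and $2w\le g\le D$, and let $r=2D-g$. Then
\[
L/K\le4e^{-gw/(4D)}.
\]
\end{lemma}

\begin{proof}
We have $r\ge4$ and $2\le w\le r/2$. Hence $\binom{r+1}2\le2\binom r2\le2\binom rw$, and $L\le3\binom rw$. Also $K\ge\frac34\cdot2^w\binom Dw$. Therefore
\[
\frac LK\le4\prod_{i=0}^{w-1}\frac{r-i}{2D-2i}
=4\prod_{i=0}^{w-1}\left(1-\frac{g-i}{2D-2i}\right)
\le4\left(1-\frac g{4D}\right)^w\le4e^{-gw/(4D)},
\]
where we used $g-i\ge g/2$.
\end{proof}

The first inequality of the next lemma is due to Haussler and Long \cite{HL}. The proof adapts the linear-algebraic approach taken for the Daniely--Shalev-Shwartz dimension by Hanneke, Meng, Moran and Shaeiri \cite{HMMS}, from which Pabbaraju \cite{Pab} obtained a density bound for that dimension.

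\begin{lemma}\label{lem:density}
Let $G\subseteq[k]^m$ with $d_\GP(G)\le d$, and let $G^{(j)}$ be its projection with coordinate $j$ deleted. Then
\[
|G|\le\sum_{i=0}^d\binom mi(k-1)^i\qquad\text{and}\qquad\sum_{j}\bigl(|G|-|G^{(j)}|\bigr)\le d\,|G|.
\]
\end{lemma}

\begin{proof}
For $c\in[k]^m$ put $\varphi_c(x)=\prod_i\one{x_i\ge c_i}$. These functions span $\mathbb R^G$. List the vectors $c$ by increasing size of support, and for equal sizes by decreasing $\sum_ic_i$. Keep $c$ if $\varphi_c$, as a function on $G$, is not a linear combination of earlier ones. The set $\mathcal B$ of kept vectors indexes a basis, so $|\mathcal B|=|G|$.

Suppose that the support $I$ of $c$ has more than $d$ elements. Then $I$ is not shattered with the pairs $(\{c_i\},\{x<c_i\})$. So for some $J\subseteq I$, the function
\[
\prod_{i\in J}\bigl(\one{x_i\ge c_i}-\one{x_i\ge c_i+1}\bigr)\prod_{i\in I\setminus J}\bigl(1-\one{x_i\ge c_i}\bigr)
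\]
vanishes on $G$. One term of its expansion is $\pm\varphi_c$. Every other nonzero term has a smaller support, or the same support and a larger sum. Hence $c\notin\mathcal B$.

Thus every $c\in\mathcal B$ has at most $d$ nonzero entries, which gives the first inequality. The functions $\varphi_c$ with $c\in\mathcal B$ and $c_j=0$ are linearly independent functions on $G^{(j)}$. It follows that
\[
|G|-|G^{(j)}|\le|\{c\in\mathcal B:c_j\ne0\}|.
\]
Summing over $j$ gives the second inequality.
\end{proof}

\end{document}
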